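# Multiscale Stochastic Decomposition and the Subproblem Complexity of Two-Stage Distributionally Robust Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many second-stage linear programs must be solved to optimize a two-stage distributionally robust linear program (2-DRLP) when, as in stochastic decomposition, a dual vertex found for one observation may be reused for all others. For any finite sample, let $n(\gamma)$ be the largest number of observations that can each have their own cut with margin $\gamma$. We give a method for moment-based and Wasserstein ambiguity sets that reaches accuracy $\epsilon$ with about $\epsilon^{-2}+\epsilon^{-1}\sup_{\epsilon\le\gamma\le\epsilon^{1/3}}\gamma\,n(\gamma)$ solves. On every sample, this many are necessary already with one moment constraint. For $N$ random observations in dimension $d$ and constraints on the first two moments, the optimal count is $\epsilon^{-2}+\min\{N\epsilon^{-2/3},N^{1-2/d}\epsilon^{-1},\epsilon^{-d/2}\}$, up to logarithms. We also show that $\tilde O(\epsilon^{-2}+\epsilon^{-d/2})$ solves give a certified solution for every ambiguity set, discrete or continuous. This determines the best possible rate of sequential sampling with two subproblems per iteration. No bound depends on the number of decision variables.

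## 1 Introduction

Two-stage distributionally robust models choose a first-stage decision against the least favorable distribution in an *ambiguity set* $\mathfrak P$. In the linear case the problem is

$$f^*=\min_{x\in\mathcal X}\Big\{f(x):=\sup_{P\in\mathfrak P}\mathbb E_P[F(x,\tilde\omega)]\Big\},\qquad F(x,\omega):=c^\top x+Q(x,\omega).\tag{1}$$

The distributions are supported on $\Omega\subset\mathbb R^d$. The recourse cost is the value of the second-stage *subproblem*

$$Q(x,\omega)=\min\{g^\top y: Wy=r(\omega)-T(\omega)x,\ y\ge0\}=\max_{\pi\in\Pi}\pi^\top[r(\omega)-T(\omega)x],\tag{2}$$

where $\Pi=\{\pi:W^\top\pi\le g\}$.

The distributionally robust L-shaped method [2] fixes $N$ observations and solves all $N$ subproblems at each candidate. Gangammanavar and Bansal [12] proposed an alternative, distributionally robust stochastic decomposition (DRSD), which draws one observation and solves two subproblems per iteration. Following Higle and Sen [14], DRSD treats the remaining observations with an *argmax procedure*: since $\Pi$ does not depend on $\omega$, every stored dual vertex bounds every subproblem from below.

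The analysis in [12] is asymptotic, and the savings are shown by experiment. This leaves open how much the sharing of dual vertices can save, and which method attains that saving.

### 1.1 Contributions

Let $\mathcal A$ be the set of affine functions on $\mathbb R^d$ whose gradient has norm at most one. Call $S\subseteq\Omega$ *$\gamma$-exposed* if there are $\lambda_s\in\mathcal A$, $s\in S$, such that

$$\lambda_s(s)\ge\lambda_{s'}(s)+\gamma\qquad\text{for all distinct }s,s'\in S.$$

Let $n(\gamma)$ be the largest size of such a set, and define

$$\mathcal C(\epsilon)=\frac1{\epsilon^{2}}+\frac1\epsilon\sup_{\epsilon\le\gamma\le\epsilon^{1/3}}\gamma\,n(\gamma),\qquad \mathcal C^+(\epsilon)=\frac1{\epsilon^{2}}+\frac1\epsilon\sup_{\epsilon\le\gamma\le1}\gamma\,n(\gamma).$$

With the scaling fixed in §2, our results are the following.

1. *A Complexity Law for Every Sample*: For Wasserstein sets, and for moment sets with a fixed number of constraints, $\mathcal C(\epsilon)$ solves suffice (Theorem 4.3). On every sample there is a set with one moment constraint for which all randomized methods need this many (Theorem 5.3). The bounds match up to logarithms and an absolute constant factor in $\epsilon$.

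2. *The Value of Sharing Dual Vertices*: Draw $N$ observations from a bounded density in fixed dimension $d\ge2$, and constrain the first two moments, as in the experiments of [12]. Up to logarithms, the optimal number of solves is (Theorems 4.3 and 5.4)
$$\epsilon^{-2}+\min\big\{N\epsilon^{-2/3},\ N^{1-2/d}\epsilon^{-1},\ \epsilon^{-d/2}\big\}.\tag{3}$$
Sharing starts to lower the second term at $N\approx\epsilon^{-d/6}$. Beyond $N\approx\epsilon^{-d/2}$, further observations are essentially free. A method that solves every subproblem at each candidate needs order $N\epsilon^{-2}$ solves.

3. *General Ambiguity Sets and Sequential Sampling*: For every ambiguity set, about $\mathcal C^+(\epsilon)$ solves give a solution with a certified gap (Theorem 4.5). This attains the last two regimes of (3). For $d\le4$, ambiguity therefore costs only logarithmic factors over a deterministic problem. With two solves per iteration, the optimization error after $k$ iterations can be made $\tilde O(k^{-1/2}+k^{-2/d})$, which is optimal (Corollary 4.6).

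### 1.2 Related work

The closest complexity results treat the $N$ scenarios as unrelated convex functions. For their maximum, Carmon et al. [7] proved a lower bound of order $N\epsilon^{-2/3}$, and Asi et al. [1] attained $\tilde O(N\epsilon^{-2/3}+\epsilon^{-2})$. Carmon and Hausler [6] extended this upper bound to divergence balls and to polytopes given by their vertices. Their result yields the first regime of (3) for moment sets with a fixed number of constraints. Zhang, Ahmed and Lan [20] handle general convex ambiguity sets with $O(N\sqrt{\log N}/\epsilon)$ quadratic subproblems. Covering a full-dimensional support at resolution $\epsilon$ takes $N\approx\epsilon^{-d}$ points. The best of these bounds is then $\epsilon^{-d-2/3}$, against $\epsilon^{-2}+\epsilon^{-d/2}$ here.

Reuse of dual information is well established computationally. Examples beyond [12, 14] are dual solution pools [16] and the adaptive oracles of Mazzi et al. [18], whose lower and upper estimates we use. Qi and Yang [19] bound, through Helly's theorem, the number of dual vertices needed to preserve the optimal value. That count concerns the vertices kept rather than the solves spent finding them. We know of no earlier matching bounds that account for sharing.

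Our proofs borrow several ideas. Sampling the adversary from exponential weights goes back to [13], and doing so by rejection appears in [1]. We merge iterates by the binary scheme of [3]. The packing argument of Proposition 2.2 follows Dudley [11], and the leave-one-out argument of Proposition 2.3 follows [8, 15]. Lemma 4.1 uses the proximal centers of gradient sliding [17]. Lemma 4.2 is Cover's universal portfolio [9] with the analysis of [4]. Lemma 4.4 is a one-sided analogue, proved differently, of the realizable learning bound of Daskalakis and Golowich [10]. Lemma 5.1 is classical (see [5]), and Lemma 5.2 adapts the hidden chain of [7] to recourse functions whose cuts are valid for all observations.

**Organization.** The building blocks are in §2 and the method is in §3. We prove upper bounds in §4 and lower bounds in §5, and conclude in §6.

**Notations and Definitions.** A *solve* at $(x,\omega)$, with $x\in\mathcal X$, returns an optimal dual vertex of (2), chosen by a fixed rule. A method knows $\mathcal X,c,r,T,\Omega,\mathfrak P$ and learns about $(W,g)$ only through solves. We count only solves. Our methods solve only at $\omega\in\Omega$, whereas our lower bounds allow any $\omega\in\mathbb R^d$. A method is *$\epsilon$-accurate* if its output $\bar x$ satisfies $\mathbb E f(\bar x)-f^*\le\epsilon$ on every instance. Norms are Euclidean unless marked, $x^*$ is an optimal solution, and $\tilde O$ hides logarithmic factors. Throughout, $0<\epsilon\le1/2$.

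## 2 Representing the Ambiguity Set and the Recourse Function

We make the following assumptions.

- **(A1)** $\mathcal X$ is a nonempty polytope of diameter at most one.
- **(A2)** $W$ and $g$ are deterministic, and $\Pi$ is a nonempty polytope.
- **(A3)** $r$ and $T$ are affine in $\omega$, $\ \Omega\subseteq\mathbb B:=\{\omega:\|\omega\|\le1/2\}$, and $\mathfrak P\ne\emptyset$.
- **(A4)** For each $\pi\in\Pi$, both partial gradients of the *cut* $\ell(x,\omega)=c^\top x+\pi^\top[r(\omega)-T(\omega)x]$ have norm at most one on $\mathcal X\times\mathbb B$.

One may take $\omega$ to be the vector of random entries of $(r,T)$, and the numerical bounds only fix units. The assumptions make $F$ convex and 1-Lipschitz in each argument. In particular, $F(x,\cdot)$ varies by at most one over $\Omega$. Unless stated otherwise, $\Omega$ consists of $N$ points.

### 2.1 Representing the Ambiguity Set

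Let $\widehat P$ be a reference distribution on $\Omega$, such as the empirical one.

A *moment-based set* is $\{P:\mathbb E_P\psi=b\}$, where $\psi:\Omega\to\mathbb R^q$ is arbitrary and $q\ge1$. For it we define the *penalty* $\rho_u(\omega,\xi)=u^\top(\psi(\omega)-b)$.

A *Wasserstein set* consists of the distributions on $\Omega$ that can be coupled with $\widehat P$ at expected cost at most $R>0$. The cost $\nu(\omega,\xi)\ge0$ is finite and satisfies $\nu(\xi,\xi)=0$. Here we put $q=1$ and $\rho_u(\omega,\xi)=u(\nu(\omega,\xi)-R)$.

**Proposition 2.1.** *In both cases there is a compact convex set $U\subset\mathbb R^q$ such that:*

*(a) $\rho_u\ge-1$ and $\min_\omega\rho_u(\omega,\xi)\le0$ for all $u\in U$ and $\xi\in\Omega$;*

*(b) for every $x\in\mathcal X$,*
$$f(x)=\min_{u\in U}\ \mathbb E_{\xi\sim\widehat P}\max_{\omega\in\Omega}[F(x,\omega)-\rho_u(\omega,\xi)].$$

The proofs for this section are in Appendix A. The size of $U$ will not enter our bounds, so no constraint qualification is needed.

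### 2.2 Approximating the Recourse Function

The function $n(\gamma)$ is nonincreasing and lies between $1$ and $N$. It is also controlled by the dimension.

**Proposition 2.2.** *We have $n(\gamma)=1$ for $\gamma>1$, and $n(\gamma)\le(5/\gamma)^{d/2}$ for $\gamma\le1$. For $d\ge2$,*
$$\mathcal C^+(\epsilon)\le\epsilon^{-2}+\min\{5N^{1-2/d}\epsilon^{-1},(5/\epsilon)^{d/2}\},\qquad \mathcal C(\epsilon)\le\min\{\mathcal C^+(\epsilon),\ \epsilon^{-2}+N\epsilon^{-2/3}\}.$$

Let $\mathcal V$ be the class of functions $\varphi:\Omega\to\mathbb R$ for which each $s\in\Omega$ has some $\lambda_s\in\mathcal A$ with $\lambda_s\le\varphi$ on $\Omega$ and $\lambda_s(s)=\varphi(s)$. Each $F(x,\cdot)$ belongs to $\mathcal V$, and a solve at $(x,s)$ supplies $\lambda_s$.

Once the points of $A\subseteq\Omega$ have been queried, $\varphi$ lies between

$$\underline\varphi_A(\omega)=\max_{s\in A}\lambda_s(\omega)\qquad\text{and}\qquad\overline\varphi_A(\omega)=\sup\{\lambda(\omega):\lambda\in\mathcal A,\ \lambda\le\varphi\text{ on }A\}.$$

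The first estimate is the argmax approximation. Call $\omega$ *open* if the two estimates differ there by more than $\gamma$. Initially all points are open.

A *$\gamma$-pass* runs through the batch sizes $1,2,4,\dots$, making $\lceil\log_24N\rceil$ rounds at each size. A round queries a batch drawn independently and uniformly from the open points. The pass stops as soon as no point is open.

**Proposition 2.3.** *A $\gamma$-pass makes $O(n(\gamma/2)\log2N)$ queries in expectation.*

**Proposition 2.4.** *For $\gamma\le1$, the set $\{\varphi\in\mathcal V:\|\varphi\|_\infty\le2\}$ can be covered by $\exp\big(O(n(\gamma/4)\log^2(2N/\gamma))\big)$ sup-norm balls of radius $\gamma$.*

## 3 Multiscale Stochastic Decomposition

The method samples observations according to their accumulated cost. Maintaining that cost accurately would appear to require an accurate pass at every candidate. We avoid this by replacing groups of past candidates with their averages. By convexity, this can only lower the accumulated cost. A small group has little weight and needs only a coarse pass, so accurate passes are needed only for the few large groups.

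Fix an integer $J\ge1$ and put

$$M=\lceil(J+1)\ln(eN)\rceil,\qquad K=M2^J,\qquad\tau=J\epsilon2^J,\qquad\gamma_j=\epsilon2^{J-j}\quad(0\le j\le J).$$

A *block of level $j$* is a set $I=\{i2^j+1,\dots,(i+1)2^j\}\subseteq\{1,\dots,K\}$. There are $K/2^j=M\gamma_j/\epsilon$ such blocks. Write $\bar x_I$ for the average of the candidates $x^k$, $k\in I$.

The maximal blocks inside $\{1,\dots,k\}$ form a partition $\mathcal I_k$, which has at most one block of each level below $J$. Each of these blocks carries a stored function $Z_I$ satisfying, for its level $j$,

$$0\le F(\bar x_I,\cdot)-Z_I\le\gamma_j\quad\text{on }\Omega.\tag{4}$$

Define

$$\widetilde S^k=\sum_{I\in\mathcal I_k}|I|Z_I,\qquad S^k=\sum_{I\in\mathcal I_k,\ |I|=2^J}|I|Z_I+\sum_{I\in\mathcal I_k,\ |I|<2^J}|I|F(\bar x_I,\cdot).$$

The function $\widetilde S^k$ is known, and one value of $S^k$ costs at most $J$ solves. Since $2^j\gamma_j=\epsilon2^J$, we have $0\le S^k-\widetilde S^k\le\tau$.

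**Algorithm 1 (Multiscale stochastic decomposition).** For $k=1,\dots,K$:

1. Obtain a candidate $x^k\in\mathcal X$ and a penalty $\rho^k:\Omega^2\to\mathbb R$ from a *master rule*, specified in §4.
2. For the longest block $I$ ending at $k$, compute $Z_I$ satisfying (4), by default with a $\gamma_j$-pass.
3. Draw $\xi^k\sim\widehat P$. Propose $\omega$ with probability proportional to
$$\exp\Big\{\tau^{-1}\Big[\widetilde S^k(\omega)-\sum_{i\le k}\rho^i(\omega,\xi^k)\Big]\Big\},$$
and accept it with probability $\exp\{(S^k(\omega)-\widetilde S^k(\omega))/\tau-1\}$. Repeat with the same $\xi^k$ until a proposal $\omega^k$ is accepted.
4. Solve the subproblem at $(x^k,\omega^k)$ and give the resulting cut $\ell^k$ to the master rule.

Return $\bar x=K^{-1}\sum_kx^k$.

Let $\bar\rho=K^{-1}\sum_k\rho^k$. Let $\mathbb E_k$ denote expectation conditional on everything before Step 3 of iteration $k$.

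**Theorem 3.1.** *Steps 3 and 4 use at most $eJ+1$ solves per iteration in expectation. For any master rule, every completed run satisfies*

$$\mathbb E_{\xi\sim\widehat P}\max_\omega[F(\bar x,\omega)-\bar\rho(\omega,\xi)]\le2\epsilon+\frac1K\sum_{k=1}^K\mathbb E_k\big[F(x^k,\omega^k)-\rho^k(\omega^k,\xi^k)\big].\tag{5}$$

*Proof.* The acceptance probability lies in $[1/e,1]$, which gives the count. Put $A^k(\omega,\xi)=S^k(\omega)-\sum_{i\le k}\rho^i(\omega,\xi)$. The accepted point has law exactly proportional to $\exp(A^k(\cdot,\xi^k)/\tau)$.

The block $I$ of Step 2 is the union of $\{k\}$ and some blocks of $\mathcal I_{k-1}$, all of level below $J$. Convexity in $x$ and the inequality $Z_I\le F(\bar x_I,\cdot)$ therefore give

$$S^k\le S^{k-1}+F(x^k,\cdot).$$

Let $\Psi^k=\mathbb E_{\xi\sim\widehat P}\,\tau\ln\sum_\omega\exp(A^k(\omega,\xi)/\tau)$. The log-sum-exp function is convex, and its gradient at $A^k(\cdot,\xi)$ is the law of $\omega^k$ given $\xi^k=\xi$. Hence

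$$\Psi^k-\Psi^{k-1}\le\mathbb E_k\big[(A^k-A^{k-1})(\omega^k,\xi^k)\big]\le\mathbb E_k\big[F(x^k,\omega^k)-\rho^k(\omega^k,\xi^k)\big].$$

Initially, $\Psi^0=\tau\ln N\le\epsilon K$. All blocks of $\mathcal I_K$ have level $J$, so (4) and convexity give $S^K\ge K(F(\bar x,\cdot)-\epsilon)$. Thus $\Psi^K/K$ is at least the left side of (5) minus $\epsilon$. Summing over $k$ completes the proof. ∎

## 4 Complexity Analysis

### 4.1 Moment-based and Wasserstein Ambiguity Sets

Take $J=\lceil\log_2(q/\epsilon^2)\rceil$ and $J_0=J-\lceil\log_2\epsilon^{-2/3}\rceil\ge0$. Then $\epsilon^{1/3}\le\gamma_{J_0}<2\epsilon^{1/3}$. Call the blocks of level $J_0$ *epochs*. Their number lies between $\epsilon^{-2/3}$ and $2M\epsilon^{-2/3}$.

The *incumbent* $\hat x^k$ is the average candidate of the previous epoch. During the first epoch it is the arbitrary starting point $x^1$. With $\beta^k=\nabla_x\ell^k(\cdot,\omega^k)$, the next candidate is

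$$x^{k+1}=\operatorname{Proj}_{\mathcal X}\big(x^k-\epsilon[\beta^k+\epsilon^{1/3}(x^k-\hat x^k)]\big).$$

For the penalties, let $\mu^1$ be uniform on $U$ within its affine hull, and update

$$\mu^{k+1}(du)\propto w_k(u)\,\mu^k(du),\qquad w_k(u):=1+\epsilon\rho_u(\omega^k,\xi^k).$$

Set $\rho^k=\rho_{u^k}$, where $u^k$ is the mean of $\mu^k$.

Finally, we use the incumbent to shorten Step 2. At the start of each epoch, make an $(\epsilon^{1/3}/2)$-pass at the incumbent, and let $\hat Z$ be its lower estimate. If $I$ has level $j\le J_0$ and $\|\bar x_I-\hat x^k\|\le\gamma_j/4$, set $Z_I=\hat Z-\gamma_j/4$ without any solve. This satisfies (4), because $F$ is 1-Lipschitz in $x$ and $\epsilon^{1/3}\le\gamma_j$.

**Lemma 4.1.** *Every run satisfies*

$$\frac1K\sum_k[F(x^k,\omega^k)-F(x^*,\omega^k)]+\frac{\epsilon^{1/3}}{2K}\sum_k\|x^k-\hat x^k\|^2\le3\epsilon.$$

*Proof.* The search direction has norm at most two. Expanding $\|x^{k+1}-x^*\|^2$ and summing gives

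$$\sum_k\langle\beta^k+\epsilon^{1/3}(x^k-\hat x^k),\,x^k-x^*\rangle\le\frac1{2\epsilon}+2\epsilon K\le\frac52\epsilon K.$$

We have $\langle\beta^k,x^k-x^*\rangle\ge F(x^k,\omega^k)-F(x^*,\omega^k)$ and

$$2\langle x^k-\hat x^k,x^k-x^*\rangle=\|x^k-\hat x^k\|^2+\|x^k-x^*\|^2-\|\hat x^k-x^*\|^2.$$

The mean of $\|x^k-x^*\|^2$ over an epoch is at least the squared distance from the next incumbent to $x^*$. The last two terms therefore telescope across epochs, and their total is at least $-2^{J_0}\ge-K\epsilon^{2/3}$. Substituting proves the claim. ∎

**Lemma 4.2.** *Every run and every $u^*\in U$ satisfy*

$$\frac1K\sum_k\big[\min\{\rho_{u^*}(\omega^k,\xi^k),1\}-\rho^k(\omega^k,\xi^k)\big]\le3\epsilon.$$

*Proof.* Each $w_k$ is positive and affine on $U$, so $\prod_kw_k(u^k)=\int\prod_kw_k\,d\mu^1$. With $a=1/(K+1)$, the set $(1-a)u^*+aU$ has $\mu^1$-measure at least $a^q$. On this set $w_k\ge(1-a)w_k(u^*)$. Hence

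$$\prod_kw_k(u^k)\ge e^{-1}(K+1)^{-q}\prod_kw_k(u^*).$$

For $t\ge-1$ we have $\epsilon\min\{t,1\}-\epsilon^2\le\ln(1+\epsilon t)\le\epsilon t$. Taking logarithms bounds the average in the lemma by $\epsilon+[1+q\ln(K+1)]/(\epsilon K)$. Finally, $1+q\ln(K+1)\le2qM$ and $K\ge qM/\epsilon^2$. ∎

**Theorem 4.3.** *For a moment-based or Wasserstein set on any finite sample, this method is $8\epsilon$-accurate. With $L=\log(2qN/\epsilon)$, its expected number of solves is*

$$O\big(qL^3\epsilon^{-2}+L^4\,\mathcal C(\epsilon/64)\big),$$

*where the implied constant is absolute.*

*Proof.* By Proposition 2.1(b) and linearity in $u$, the left side of (5) is at least $f(\bar x)$. Let $u^*$ attain the minimum in that proposition at $x^*$, and put

$$H(\xi)=\max_\omega[F(x^*,\omega)-\rho_{u^*}(\omega,\xi)].$$

Then $\mathbb EH(\xi^k)=f^*$. By Proposition 2.1(a), $H(\xi)\ge\min_\omega F(x^*,\omega)\ge\max_\omega F(x^*,\omega)-1$. Consequently,

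$$F(x^*,\omega)-\min\{\rho_{u^*}(\omega,\xi),1\}\le H(\xi)\qquad\text{for all }\omega,\xi.$$

Combining this with (5) and the two lemmas gives

$$\mathbb E f(\bar x)-f^*+\frac{\epsilon^{1/3}}{2K}\,\mathbb E\sum_k\|x^k-\hat x^k\|^2\le8\epsilon.$$

This proves the accuracy claim. It also shows that

$$\mathbb E\sum_k\|x^k-\hat x^k\|^2\le16K\epsilon^{2/3}.\tag{6}$$

We now count solves, using $J=O(L)$ and $M=O(L^2)$. Steps 3 and 4 cost $O(JK)=O(qL^3\epsilon^{-2})$. Put $\delta=\epsilon/64$, so that $\delta^{1/3}=\epsilon^{1/3}/4$.

For a level $j>J_0$ we have $\gamma_j/4\in[\delta,\delta^{1/3}]$. By Proposition 2.3, the passes at this level cost

$$O\big(LM(\gamma_j/\epsilon)\,n(\gamma_j/4)\big)=O(L^3\mathcal C(\delta)).$$

There are $O(L)$ such levels.

A block of level $j\le J_0$ needs a pass only if $\|\bar x_I-\hat x^k\|>\gamma_j/4$. It then contributes at least $2^j\gamma_j^2/16$ to the sum in (6). The expected number of these blocks is therefore at most

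$$\sum_{j\le J_0}\frac{256K\epsilon^{2/3}}{2^j\gamma_j^2}=\sum_{j\le J_0}\frac{256M}{\epsilon^{1/3}\gamma_j}\le512M\epsilon^{-2/3}.$$

Including the passes at incumbents, we make $O(M\epsilon^{-2/3})$ such passes in expectation. Each has conditional expected cost $O(L\,n(\delta^{1/3}))$, for a total of $O(L^3\mathcal C(\delta))$. ∎

### 4.2 General Ambiguity Sets

A general set has no short vector of multipliers. We use instead an estimate of the unknown function $F(x^*,\cdot)$ as the penalty. The pair $(x^*,F(x^*,\cdot))$ satisfies every cut, so cuts can eliminate competing estimates.

After one initial solve, subtract a constant from $F$ and from all cuts so that $|F|\le2$. Write $h(z)=\sup_{P\in\mathfrak P}\mathbb E_Pz$. Fix a trial value $v\in[-2,2]$, and let $\Theta_1$ be a finite subset of

$$\mathcal X\times\{z\in\mathcal V:\|z\|_\infty\le2,\ h(z)\le v\}$$

that approximates each of its points within $\epsilon$ in both components, using the sup norm for $z$. For $\theta=(x,z)$, define

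$$e_k(\theta)=\ell^k(x,\omega^k)-z(\omega^k),\qquad\Theta_{k+1}=\{\theta\in\Theta_k:e_k(\theta)\le2\epsilon\}.$$

The function $e_k$ is affine and at most $4$ on $\Theta_1$. If $f^*\le v$, the approximant of $(x^*,F(x^*,\cdot))$ is never removed. Thus $\Theta_{k+1}=\emptyset$ proves $f^*>v$, and in that case we stop the run.

The master rule chooses the distribution on $\Theta_k$ that retains the most information across scales. Let $\mathcal G=\{\epsilon,2\epsilon,4\epsilon,\dots\}\cap(0,1]$. For $\gamma\in\mathcal G$, let $\mathsf M_\gamma(\theta)$ be the law of

$$(x+\sigma_\gamma G,\ z_\gamma),\qquad\sigma_\gamma^2=\frac{\gamma^2}{2\ln(16/\epsilon)}.$$

Here $G$ is standard Gaussian, and $z_\gamma$ is a fixed center within $\gamma$ of $z$ in the cover of Proposition 2.4. For a distribution $\mu$ on $\Theta_1$, let $\mathsf M_\gamma(\mu)$ be the corresponding mixture, and put

$$\Phi(\mu)=\sum_{\gamma\in\mathcal G}\gamma\ \mathbb E_{\theta\sim\mu}\operatorname{KL}\big(\mathsf M_\gamma(\theta)\,\|\,\mathsf M_\gamma(\mu)\big).$$

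This is a weighted sum of mutual informations, and it is continuous in $\mu$. Let $\mu^k$ maximize $\Phi$ among distributions on $\Theta_k$. Let $(x^k,z^k)$ be its mean, and set $\rho^k(\omega,\xi)=z^k(\omega)$. Convexity gives $h(z^k)\le v$.

Replacing $\mathsf M_\gamma(\mu)$ by any fixed law can only increase the expected divergence. Use the product of a Gaussian of covariance $\sigma_\gamma^2I$ centered in $\mathcal X$ and the uniform law on the centers. With $L=\log(2N/\epsilon)$, this gives

$$0\le\Phi\le\sum_{\gamma\in\mathcal G}\gamma\Big[\frac{\ln(16/\epsilon)}{\gamma^2}+O\big(n(\gamma/4)L^2\big)\Big]=O\big(\epsilon L^3\mathcal C^+(\epsilon/4)\big).\tag{7}$$

**Lemma 4.4.** *If $\Theta_{k+1}\ne\emptyset$, then*

$$[F(x^k,\omega^k)-z^k(\omega^k)]_+\le7\epsilon+8[\Phi(\mu^k)-\Phi(\mu^{k+1})].$$

*Proof.* Write $\mu=\mu^k$, $\mu'=\mu^{k+1}$ and $\mu_t=(1-t)\mu+t\mu'$. Optimality of $\mu$ and the chain rule for mutual information give

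$$\Phi(\mu)\ge\Phi(\mu_t)\ge(1-t)\Phi(\mu)+t\Phi(\mu')+t\sum_\gamma\gamma\operatorname{KL}\big(\mathsf M_\gamma(\mu')\,\|\,\mathsf M_\gamma(\mu_t)\big).$$

Rearrange, divide by $t$, and let $t\downarrow0$. By lower semicontinuity,

$$\Phi(\mu)-\Phi(\mu')\ge\sum_\gamma\gamma D_\gamma,\qquad D_\gamma:=\operatorname{KL}\big(\mathsf M_\gamma(\mu')\,\|\,\mathsf M_\gamma(\mu)\big).\tag{8}$$

Replacing $z$ by $z_\gamma$ changes $e_k$ by at most $\gamma$. The Gaussian term raises $e_k$ by more than $\gamma$ with probability at most $\epsilon/16$, and the same holds for lowering it. Since $e_k\le2\epsilon$ on the support of $\mu'$, the event $E=\{e_k>2\epsilon+2\gamma\}$ satisfies

$$\mathsf M_\gamma(\mu')(E)\le\frac\epsilon{16},\qquad\mathsf M_\gamma(\mu)(E)\ge\frac{15}{16}\,\mu(e_k>2\epsilon+4\gamma).$$

The variational formula for relative entropy, with test function $-\mathbf 1_E$, gives $\operatorname{KL}(P'\|P)\ge(1-e^{-1})P(E)-P'(E)$. Therefore

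$$\mu(e_k>2\epsilon+4\gamma)\le2D_\gamma+\epsilon/8.$$

The cut $\ell^k$ is exact at $(x^k,\omega^k)$, so $F(x^k,\omega^k)-z^k(\omega^k)=\mathbb E_\mu e_k$. The intervals $[2\epsilon+4\gamma,2\epsilon+8\gamma]$, $\gamma\in\mathcal G$, cover $[6\epsilon,4]$, and $\sum_\gamma\gamma\le2$. Hence

$$[\mathbb E_\mu e_k]_+\le\int_0^4\mu(e_k>t)\,dt\le6\epsilon+\sum_\gamma4\gamma\Big(2D_\gamma+\frac\epsilon8\Big)\le7\epsilon+8\sum_\gamma\gamma D_\gamma.$$

Now apply (8). ∎

**Theorem 4.5.** *For every ambiguity set on a finite sample, there is a method that returns $\bar x\in\mathcal X$ and a number $v_-$ with*

$$v_-\le f^*\le f(\bar x)\le v_-+20\epsilon$$

*with probability one. It uses $O(L^7\mathcal C^+(\epsilon/4))$ solves in expectation. For fixed $d\ge2$ and any support in $\mathbb B$, a certified gap of $\epsilon$ costs $\tilde O(\epsilon^{-2}+\epsilon^{-d/2})$ solves in expectation.*

*Proof.* For a trial value $v$, run Algorithm 1 with the least $J$ such that $2^J\ge(8\Phi(\mu^1)+4)/\epsilon$. Let $Y_k=[F(x^k,\omega^k)-z^k(\omega^k)]_+$ for executed iterations, and let $Y_k=0$ after a stop. The iteration causing a stop has $Y_k\le4$. Lemma 4.4 therefore gives $\sum_kY_k\le8\epsilon K$ on every run.

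By Markov's inequality, $\sum_k\mathbb E_kY_k\le16\epsilon K$ with probability at least $1/2$. On this event, either the run proves $f^*>v$, or (5) gives

$$F(\bar x,\cdot)\le K^{-1}\sum_kz^k+18\epsilon,$$

and hence $f(\bar x)\le v+18\epsilon$. In the second case, an $\epsilon$-pass at $\bar x$ supplies the verifiable bound $f(\bar x)\le h(\overline\varphi_A)\le v+19\epsilon$. Repeat the run until one of these two certificates is obtained. This takes at most two runs in expectation.

Now bisect on $v\in[-2,2]$. Maintain $v_-\le f^*$ and a point of value at most $v_++19\epsilon$. After $O(L)$ trials, $v_+-v_-\le\epsilon$.

By (7), each run has $J=O(L)$ and $K=O(L^5\mathcal C^+(\epsilon/4))$. Steps 3 and 4 cost $O(LK)$. The passes with $\gamma_j>2$ also cost $O(LK)$, since $n(\gamma_j/2)=1$. Each remaining level costs $O(LM(\gamma_j/\epsilon)n(\gamma_j/2))=O(L^3\mathcal C^+(\epsilon/4))$, which also bounds the final pass. Summing over levels and trials gives the stated count.

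For an arbitrary support, move every point to a nearest point of an $\epsilon$-net of $\Omega$ with at most $(1+1/\epsilon)^d$ elements. This changes $f$ by at most $\epsilon$. Apply the finite case and Proposition 2.2, and rescale $\epsilon$. ∎

We now return to the sequential setting of [12]. Let $\widehat{\mathfrak P}^m$ be any nonempty ambiguity set on the first $m$ observations. Let $f_m$ be its objective, and put $\mathbb H_m=\sup_x|f_m(x)-f(x)|$. This is at most the Hausdorff distance between $\widehat{\mathfrak P}^m$ and $\mathfrak P$ in the Kantorovich metric.

**Corollary 4.6.** *Let $d\ge2$. There is a method that draws one observation and makes at most two solves per iteration, and whose solution $\bar x^k$ after $k\ge4$ iterations satisfies*

$$\mathbb E f(\bar x^k)-f^*\le2\,\mathbb E\mathbb H_m+\tilde O(k^{-1/2}+k^{-2/d}),$$

*where $m$ is the power of two in $(k/4,k/2]$.*

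*Proof.* Use iterations $m+1,\dots,2m$ to minimize $f_m$. By Theorem 4.5 and Proposition 2.2, a gap of $\tilde O(m^{-1/2}+m^{-2/d})$ is attainable with at most $m/\log_2m$ solves in expectation. Make up to $\log_2m$ attempts, abandoning an attempt when it would exceed twice that number. All attempts fail with probability at most $1/m$, and any feasible point has error at most one. Passing from $f_m$ to $f$ adds $2\mathbb H_m$. ∎

Theorem 5.4 shows that the exponents $1/2$ and $2/d$ cannot be improved, even when $\mathfrak P$ is known in advance.

## 5 Lower Bounds

In our examples, $F$ is a maximum of finitely many affine functions of $(x,\omega)$. Such a function has the form (2): take $c=0$ and $r(\omega)-Tx=(1,\omega,x)$, and let $\Pi$ be the convex hull of the coefficient vectors. In particular, $T$ is deterministic. All bounds concern the expected number of solves on a worst-case instance.

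**Lemma 5.1.** *For any $\Omega$, $\mathfrak P$ and $\epsilon\le1/9$, an $\epsilon$-accurate method needs at least $m/4$ solves, where $m=\lfloor1/(81\epsilon^2)\rfloor$.*

*Proof.* Let $a=1/(2\sqrt m)$, $\mathcal X=[-a,a]^m$ and $F=\max_j\sigma_jx_j$, with independent uniform signs $\sigma_j$. Then $f^*=-a$.

The solver scans the coordinates in decreasing order of $|x_j|$ and returns the first piece with $\sigma_jx_j\ge0$. If there is none, it returns the optimal piece of least index. Each newly inspected sign ends the scan with probability at least $1/2$, so a solve inspects at most two new signs in conditional expectation.

Suppose the method uses at most $m/4$ solves in expectation. Then some sign remains uninspected with probability at least $1/2$. Given this, the output has value at least zero with probability at least $1/2$. The expected error is thus at least $a/4>\epsilon$. ∎

In this example all observations give the same answer. A method that solves all $N$ subproblems at each candidate therefore needs order $N\epsilon^{-2}$ solves.

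**Lemma 5.2.** *Let $0<\kappa\le1$, $\delta=50\epsilon/\kappa$ and $\delta\le\gamma\le\delta^{1/3}$. Let $S\subseteq\Omega$, let $\lambda_s\in\mathcal A$ for $s\in S$, and let $B$ be a maximum of finitely many members of $\mathcal A$. Suppose that:*

*(i) $B\ge\lambda_s$ on $\mathbb R^d$ with equality at $s$, and $B\ge\frac12(\lambda_s+\lambda_{s'}+\gamma)$ on $\mathbb R^d$ for distinct $s,s'\in S$;*

*(ii) $\mathbb E_PB$ is the same for all $P\in\mathfrak P$;*

*(iii) each $s\in S$ has probability at least $\kappa$ under some $P\in\mathfrak P$.*

*Then an $\epsilon$-accurate method needs at least $|S|\gamma/(192\delta)$ solves.*

*Proof.* Let $m=\lfloor\gamma/\delta\rfloor$, and let $\Delta_D$ be the probability simplex in $\mathbb R^D$, with $D$ large. The set $\mathcal X=(2m)^{-1/2}\Delta_D^m$ has diameter one. For $j=1,\dots,m$, choose $\sigma_j\in\{1,\dots,D\}$ and $s_j\in S$ independently and uniformly. Put

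$$v_0=1,\qquad v_j(x)=\sqrt{2m}\,x_{j,\sigma_j},\qquad\phi_j=v_{j-1}-v_j-\frac1{2m},$$

$$F(x,\omega)=\max\Big\{B(\omega),\ \max_{j\le m}\Big[\lambda_{s_j}(\omega)+\frac\gamma2\phi_j(x)\Big]\Big\}.$$

Call the $j$th bracket *link $j$*. Its gradient in $x$ has norm at most $\gamma\sqrt m\le1$, so (A4) holds. These gradients are linearly independent, so the links and the extreme pieces of $B$ are vertices of $\Pi$. When $F=B$, the solver returns an extreme piece of $B$ determined by $\omega$ alone. Otherwise it returns the optimal link of least index.

*The optimality gap.* If $v_j(x)=1$ for all $j$, then $F(x,\cdot)=B$. Thus $f^*$ is the common value in (ii). If $v_m(x)\le1/4$, then $\sum_j\phi_j(x)\ge1/4$, so some $\phi_j(x)\ge1/(4m)$. Applying (iii) at $s_j$ gives

$$v_m(x)\le1/4\quad\Longrightarrow\quad f(x)-f^*\ge\frac{\kappa\gamma}{8m}\ge\frac{\kappa\delta}8.\tag{9}$$

*What a solve reveals.* Link $j$ can exceed $B$ only if both $v_{j-1}(x)>1/(2m)$ and $\lambda_{s_j}(\omega)+\gamma/2>B(\omega)$. By (i), for each $\omega$ at most one $s\in S$ satisfies $\lambda_s(\omega)+\gamma/2>B(\omega)$. We say that the solve *tests* this $s$.

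Compare the solver with an ideal one that keeps a counter $i$, initially zero. If $i<m$ and a solve tests $s_{i+1}$, the ideal solver reveals link $i+1$ and increments $i$. It then answers as if only the revealed links existed.

In the ideal run, the unrevealed $\sigma_j$ are uniform and independent of the history. The two solvers can disagree only if $v_j(x)>1/(2m)$ for some $j$ unrevealed before the solve. Fewer than $2m$ coordinates of a point of $\Delta_D$ exceed $1/(2m)$. A first disagreement therefore has probability at most $2m^2/D$ per solve.

*The number of solves.* In the ideal run, call link $j$ *quick* if it is revealed fewer than $|S|/2$ solves after its predecessor, or after the start if $j=1$. Each solve tests at most one value of the uniform variable $s_j$, so link $j$ is quick with probability at most $1/2$. Revealing all links within $m|S|/8$ solves requires at least $3m/4$ quick links. By Markov's inequality, this has probability at most $2/3$. The probability of returning a point with $v_m>1/4$ while link $m$ is unrevealed is at most $4/D$.

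Suppose the method uses at most $m|S|/96$ solves in expectation. It then stops within $m|S|/8$ solves with probability at least $11/12$. For large $D$, it returns a point with $v_m\le1/4$ with probability at least

$$\frac13-\frac1{12}-\frac{m^3|S|/4+4}{D}\ge\frac15.$$

By (9), its expected error is at least $\kappa\delta/40>\epsilon$. Since $m\ge\gamma/(2\delta)$, the lemma follows. ∎

**Theorem 5.3.** *For every finite $\Omega\subset\mathbb B$ and $\epsilon\le1/100$, there is a moment-based set on $\Omega$ with $q=1$ for which every $\epsilon$-accurate method needs at least $c_0\,\mathcal C(100\epsilon)$ solves. Here $c_0>0$ is an absolute constant.*

*Proof.* Let $\delta=100\epsilon$. Choose $\gamma\in[\delta,\delta^{1/3}]$ for which $\gamma n(\gamma)$ is at least half its supremum over that interval. Take a $\gamma$-exposed set $S$ of size $n(\gamma)$.

Let $B$ be the maximum of the functions $\lambda_s$ and $\frac12(\lambda_s+\lambda_{s'}+\gamma)$, $s\ne s'$. Exposedness gives $B(s)=\lambda_s(s)$, so (i) holds. Let $b=\frac12(\min_\Omega B+\max_\Omega B)$ and $\mathfrak P=\{P:\mathbb E_PB=b\}$, which gives (ii).

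Any observation can be mixed with a minimizer or a maximizer of $B$ to obtain mean $b$, while keeping probability at least $1/2$. Thus (iii) holds with $\kappa=1/2$. Combine Lemmas 5.1 and 5.2. ∎

This theorem adapts the moment function to the sample. For random samples, the usual first two moments are already as hard as possible.

**Theorem 5.4.** *Let $d\ge2$, and let $\Omega$ consist of $N$ independent observations from a distribution $P^\star$ with a bounded density on $\mathbb B$. Let $\psi$ be any list of distinct monomials of degrees one and two that includes all squares, and let $b$ be its sample mean.*

*There are $c_0,\epsilon_0,N_0>0$, depending only on $P^\star$, such that the following holds for each $N\ge N_0$ and $\epsilon\le\epsilon_0$. With probability at least $0.9$ over the sample, every $\epsilon$-accurate method for this moment set needs at least $c_0$ times (3) solves.*

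*Proof.* A nonzero polynomial vanishes only on a null set, so $\psi(\tilde\omega)$ is not concentrated on a hyperplane. Its mean is therefore interior to the convex hull of finitely many points of its support. By the law of large numbers, for large $N$ the set $\operatorname{conv}\psi(\Omega)$ contains a ball of fixed radius around $b$, with probability at least $0.95$.

For a small fixed $\kappa>0$, this ball contains $b-\frac\kappa{1-\kappa}(\psi(s)-b)$ for every $s\in\Omega$. This proves (iii). Put $\delta=50\epsilon/\kappa$.

Since the density is bounded, there is $c_1>0$ such that, among any fixed $t$ observations, the expected number of pairs closer than $\eta=c_1t^{-1/d}$ is at most $t/40$. With probability at least $0.95$, deleting one point from each such pair leaves an $\eta$-separated set $S$ with $|S|\ge t/2$. Choose

$$t=\min\big\{N,\lfloor(c_1^2/(4\delta))^{d/2}\rfloor\big\},\qquad\gamma=\min\{\eta^2/4,\ \delta^{1/3}\}.$$

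For small $\epsilon$, we have $t\ge1$ and $\gamma\ge\delta$.

For $s\in\Omega$, let $\lambda_s(\omega)=\frac12\|\omega\|^2-\frac12\|\omega-s\|^2$, a member of $\mathcal A$. For distinct $s,s'\in S$,

$$\tfrac12(\lambda_s+\lambda_{s'}+\gamma)\le\tfrac12\|\omega\|^2-\tfrac18\|s-s'\|^2+\tfrac\gamma2\le\tfrac12\|\omega\|^2.$$

Let $B$ be the maximum of these functions and of all $\lambda_s$, $s\in\Omega$. Then $B=\frac12\|\omega\|^2$ on $\Omega$, so (i) and (ii) hold.

Lemma 5.2 gives a lower bound of $t\gamma/(384\delta)$. If $t=N$, this has order $\min\{N^{1-2/d}\epsilon^{-1},N\epsilon^{-2/3}\}$. Otherwise it has order at least $\epsilon^{-d/2}$. Lemma 5.1 supplies the term $\epsilon^{-2}$. ∎

*Remark 5.1.* Suppose instead that $d\ge3$ and $P^\star$ has a bounded density on the boundary sphere of $\mathbb B$. The same function $B$ is then constant on $\Omega$. A Euclidean 1-Wasserstein ball of radius $R\le1$ satisfies (iii) with $\kappa=R$. For these balls, the proof gives (3) as a lower bound with $d-1$ in place of $d$, and with a constant that also depends on $R$.

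## 6 Conclusions

We showed that the exposure numbers $n(\gamma)$ determine how much a decomposition method can gain by sharing dual vertices. They give the worst-case subproblem complexity of the moment and Wasserstein families on every sample. For random samples they yield the three regimes in (3), and for arbitrary ambiguity sets they yield the optimal rate of sequential sampling.

Two limitations remain. First, we count only second-stage solves. The method of §4.1 also uses projections, small convex programs and $q$-dimensional log-concave integrals, while the master rule of §4.2 is not computationally efficient. Second, for arbitrary ambiguity sets we obtain $\mathcal C^+$ rather than $\mathcal C$. The two differ by at most a factor $\epsilon^{-1/3}$, and the resulting bound matches (3) when $N\ge\epsilon^{-d/6}$. We do not know whether $\mathcal C$ is attainable for every ambiguity set on every sample.

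## Appendix A Proofs

*Proof of Proposition 2.1.* Put $Z=F(x,\cdot)$, shifted to take values in $[0,1]$. Linear programming duality gives (b), with $u\in\mathbb R^q$ for moment sets and $u\ge0$ for Wasserstein sets. It remains to restrict $u$.

For moment sets, an optimal $u$ satisfies $Z(\omega)-\rho_u(\omega,\xi)\le\max_P\mathbb E_PZ\le1$, so $\rho_u\ge-1$. The linear program has finitely many bases. Optimal multipliers can therefore be chosen in one fixed ball for all $Z\in[0,1]^\Omega$. Let $U$ be the part of this ball on which $\rho_u\ge-1$. Any $P\in\mathfrak P$ has $\mathbb E_P\rho_u=0$, which gives the rest of (a).

For Wasserstein sets, choosing $\omega=\xi$ shows that the dual objective is at least $uR$. Its minimum is at most one, so we may take $U=[0,1/R]$. Then $\rho_u\ge-uR\ge-1$ and $\rho_u(\xi,\xi)\le0$. ∎

*Proof of Proposition 2.2.* Let $S$ be $\gamma$-exposed, and put $a_s=\nabla\lambda_s$. Adding the defining inequalities at $s$ and $s'$ gives

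$$\langle a_s-a_{s'},s-s'\rangle\ge2\gamma.$$

The left side is at most two, which settles the case $\gamma>1$.

Since $\|a+a'\|^2\ge4\langle a,a'\rangle$, the points $s+a_s$ are $\sqrt{8\gamma}$-separated. They lie in a ball of radius $3/2$. For $\gamma\le1$, comparing volumes gives $|S|\le(1+3/\sqrt{8\gamma})^d\le(5/\gamma)^{d/2}$.

Hence $\gamma n(\gamma)\le5\,n(\gamma)^{1-2/d}$. Together with $n(\gamma)\le\min\{N,(5/\epsilon)^{d/2}\}$ for $\gamma\ge\epsilon$, this gives the remaining bounds. ∎

*Proof of Proposition 2.3.* Consider a round of batch size $t$. Draw $s_1,\dots,s_{t+1}$ independently and uniformly from the open points. Call $i$ *bad* if $s_i$ is open with respect to $A_i=\{s_j:j\ne i\}$ alone. A repeated point is not bad. Each bad index has at least one of two types.

- Suppose $\varphi(s_i)>\underline\varphi_{A_i}(s_i)+\gamma/2$. Then $\lambda_{s_i}(s_i)>\lambda_{s_j}(s_i)+\gamma/2$ for all $j\ne i$. The points of this type form a $(\gamma/2)$-exposed set.
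- Suppose $\overline\varphi_{A_i}(s_i)>\varphi(s_i)+\gamma/2$. Choose $\lambda'_i\in\mathcal A$ with $\lambda'_i\le\varphi$ on $A_i$ and $\lambda'_i(s_i)>\varphi(s_i)+\gamma/2$. For two indices of this type, $\lambda'_i(s_i)>\lambda'_j(s_i)+\gamma/2$. These points also form a $(\gamma/2)$-exposed set.

Thus at most $2n(\gamma/2)$ indices are bad. By symmetry, the last index is bad with probability at most $2n(\gamma/2)/(t+1)$. Earlier queries only tighten the estimates. Once $t\ge4n(\gamma/2)$, each round therefore at least halves the expected number of open points.

The $\lceil\log_24N\rceil$ rounds at such a batch size finish the pass with conditional probability at least $3/4$. Since batch sizes double, the expected cost is a convergent geometric sum of order $n(\gamma/2)\log2N$. ∎

*Proof of Proposition 2.4.* Apply Proposition 2.3 with accuracy $\gamma/2$. For each $\varphi$, some set $A$ of size $O(n(\gamma/4)\log2N)$ satisfies $0\le\overline\varphi_A-\varphi\le\gamma/2$.

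The function $\overline\varphi_A$ depends only on $A$ and the values of $\varphi$ on $A$. Rounding those values up to multiples of $\gamma/2$ changes it by at most $\gamma/2$. Each point of $A$, together with its rounded value, has $O(N/\gamma)$ possibilities. Counting these descriptions gives the cover. ∎
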